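# Ground pure states of rare unfrustrated samples in spin glass models on random lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above a critical number $c_s$ of couplings per spin, the $p$-spin glass model on a random lattice ($p\ge3$, couplings $\pm1$) is frustrated, except in exponentially rare samples. We determine the exponent of the probability of these samples, and the pure states formed by their ground states (GS). Two phases are found. For $c_s<c<c^*$ ($0.918<c<0.956$ when $p=3$), the Hamiltonian left by decimation keeps asymptotically as many couplings as spins. The GS then split into a random number $2^K$ of pure states of equal weights, taken up to global reversal when $p$ is even, and $K$ has an explicit finite limit law. The probability that several GS share a state is given by Parisi's one step formula, with each replica number $t$ replaced by $2^t$. For $c\ge c^*$ a single state is left. The results extend to unfrustrated samples weighted by any real power $n<1$ of their number of GS.

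---

The signature of replica symmetry breaking (RSB) is a Gibbs measure shared among a few pure states, with weights that change from sample to sample [1]. Proofs of this behavior on random lattices are scarce [2]. The zero temperature $p$-spin model seems a natural place to look for one, since Cocco, Dubois, Mandler and Monasson [3] and Mézard, Ricci-Tersenghi and Zecchina [4] showed how to build its states by decimation. In its unfrustrated phase, however, typical samples have either one state or exponentially many.

In this Letter we ask what decimation leaves, and what the pure states are, in the rare samples that remain unfrustrated beyond the threshold. Over a whole range of densities, these samples keep their reduced Hamiltonian at its own frustration threshold. They have finitely many pure states, whose number has a law that we compute. This law is a deformation of the RSB prediction, and differs from it.

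The model has $N$ Ising spins and $M$ plaquettes, with $M/N\to c$. Each plaquette $a$ is an independent uniform set of $p\ge3$ spins and carries an independent fair sign $J_a$:
$$H=-\sum_{a=1}^M J_a\prod_{i\in a}S_i .\tag{1}$$
Let $\mathcal U$ be the number of configurations of energy $-M$. An $\ell$-spin is a spin lying in $\ell$ plaquettes. Decimation removes plaquettes containing a 1-spin for as long as possible. It leaves a reduced Hamiltonian $H'$ with $M'$ plaquettes on $N'$ spins. The restriction of a GS to these spins is its *seed* [3].

For real $n<1$, let $\mathbf P_n$ be the law of the sample restricted to $\mathcal U\ge1$ and weighted by $\mathcal U^n$. Thus $\mathbf P_0$ is the law conditioned on the absence of frustration. The symbol $\mathbf E$ refers to the ordinary ensemble, and "w.h.p." means with probability tending to one.

Typical samples are now well understood. The threshold $c_s$ [5], the clusters [6] and the rank of the incidence matrix [7] are known rigorously. Rigorous information on rare samples comes mostly from low integer moments [3,5,8], which do not give the probability of being unfrustrated. Monasson computed the exponent of this probability for $p=3$ by the replica method [9], and result (i) below determines it rigorously. Satisfiable K-SAT formulas have been studied with replicas at large densities [10]. To our knowledge, the pure states of (1) under $\mathbf P_n$ have not been considered.

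Our results are expressed through two parameters $\lambda>0$ and $0<\theta\le1$. Set
$$u=e^\lambda-1,\quad \rho=\frac\lambda u,\quad b=\frac u{u+\theta},\quad \Lambda=\frac\lambda\theta,\quad \gamma=\frac{\Lambda}{p\,b^{p-1}},\quad r=1-(1-\theta)b^p,\tag{2}$$
$$c(\lambda,\theta)=\gamma r,\qquad \sigma=b(1-\rho),\qquad c'=\frac{\lambda}{p(1-\rho)},\qquad d=\sigma(c'-1).\tag{3}$$
The ratio $c'$ increases with $\lambda$. It equals one at a value $\lambda_s$, and $c_s=c(\lambda_s,1)$.

Put $Q=2^{n-1}$ and follow a path with two legs. On the first, $\lambda=\lambda_s$ and $\theta$ decreases from $1$ to $Q$. On the second, $\theta=Q$ and $\lambda$ increases to infinity. We shall see that $c(\lambda,\theta)$ increases from $c_s$ to infinity along the path, so each $c>c_s$ selects one point. The corner is at $c^*=c(\lambda_s,Q)$. We write $\theta=2^{m-1}$, so that $n\le m<1$.

**Theorem.** Fix $p\ge3$, $n<1$ and $c>c_s$.

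**(i)** $N^{-1}\ln\mathbf E[\mathcal U^n;\,\mathcal U\ge1]\to n(1-c)\ln2+\phi$, where
$$\phi=c\ln r-\ln(1-b)-\Lambda(1-b+\theta b).\tag{4}$$

**(ii)** In $\mathbf P_n$-probability, $N'/N\to\sigma$, $M'/N'\to c'$ and $N^{-1}\log_2\mathcal U\to1-c+d$. In particular $M'/N'\to1$ for all $c_s<c\le c^*$.

**(iii)** The GS of each sample can be partitioned into $2^K$ classes of equal size, with the following properties under $\mathbf P_n$. W.h.p., GS with the same seed are in the same class. The overlap $q=N^{-1}\sum_iS_iS_i'$ of two independent uniform GS satisfies $q^p-b^p\,\mathbf 1\{\text{same class}\}\to0$ in probability. Finally, for each $k\ge0$,
$$\mathbf P_n(K=k)\to\prod_{t\ge0}\frac{1-\theta2^{-t}}{1-Q2^{-t}}\;\prod_{t=0}^{k-1}\frac{\theta-Q2^{-t}}{1-2^{-t-1}},\tag{5}$$
and these limits sum to one.

For odd $p$ the overlap is $b$ inside a class and $0$ between classes. Its concentration inside a class means that connected correlations vanish in mean square, so the classes are pure states. For even $p$ they are states up to global reversal. When $c\ge c^*$ we have $\theta=Q$, and $K=0$ w.h.p.

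For $p=3$ and $n=0$ one finds $\lambda_s\simeq2.149$, $c_s\simeq0.918$ and $c^*\simeq0.956$. At $c=0.94$, an unfrustrated sample has one, two or four states with probabilities about $0.46$, $0.19$ and $0.11$.

Law (5) is best compared with RSB through the probability that $j+1$ independent GS fall in the same state. Its limit is the left expression below. The right one is the prediction of one step RSB for $n$ replicas in blocks of size $m$ [1]:
$$\prod_{t=1}^j\frac{2^t-2^m}{2^t-2^n}\qquad\text{versus}\qquad\prod_{t=1}^j\frac{t-m}{t-n}.\tag{6}$$
For $c<c^*$, no choice of block size in the second formula reproduces the first. Indeed the first has a limit in $(0,1)$ as $j\to\infty$, while the second tends to zero or is identically one. This does not conflict with the Ghirlanda–Guerra identities [11], which require a perturbation of $H$. Departures from Parisi's rule caused by exact degeneracies are also known in the discrete random energy model [12].

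We now turn to the proof. We first bound the moment in (i) from above, and match the bound by running decimation backwards. A concentration inequality shows that the samples so built are representative. Adding a few plaquettes to a sample then reveals its overlaps and its number of states.

Let $A$ be the $M\times N$ incidence matrix over $\mathbb F_2$, and let $D$ be its number of rows minus its rank. Given $A$, the sample is unfrustrated with probability $2^{-D}$. In that case its GS form a coset of $\ker A$, of size $2^{N-M+D}$. Hence
$$\mathbf E[\mathcal U^n;\,\mathcal U\ge1]=2^{n(N-M)}Z_M,\qquad Z_M=\mathbf E\,Q^D.$$
Under $\mathbf P_n$ the lattice has weight $Q^D$, and we write $\langle\cdot\rangle_M$ for the corresponding average.

Fix any point of the path with $\theta<1$, and let $c=c(\lambda,\theta)$. We shall use
$$\rho<\frac1p,\qquad p(p-1)\gamma(1-b)=\frac{(p-1)\rho}{b^{p-2}}<1.\tag{7}$$
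To check these, note that $e^{p-1}>p(p-1)+1$. At $\lambda=p-1$ this gives $\rho<1/p$ and $c'<1$. So $\lambda_s>p-1$, and the first inequality follows because $\rho$ decreases with $\lambda$. Also $1-b\le e^{-\lambda}<1/(p(p-1))$, whence $b^{p-2}>1-1/p$, which gives the second.

The upper bound is an interpolation in the manner of Franz and Leone [13]. For $0\le t\le1$, take a matrix with a Poisson number of plaquette rows, of mean $t\gamma N$. Add an independent Poisson number of uniform unit rows, of mean $(1-t)\Lambda N$. Let $\Psi(t)=\ln\mathbf E\,\theta^D$. Let $\alpha$ and $\pi$ be the fractions of unit vectors and of plaquettes that lie in the row space.

A new row multiplies $\theta^D$ by $\theta$ if it lies in the row space, and by one otherwise. Moreover $\pi\ge\alpha^p-O(1/N)$, and $\gamma\alpha^p-\Lambda\alpha\ge-(p-1)\gamma b^p$ by convexity. Therefore
$$\Psi'(t)=-(1-\theta)N\,\frac{\mathbf E[\theta^D(\gamma\pi-\Lambda\alpha)]}{\mathbf E\,\theta^D}\le(1-\theta)(p-1)\gamma b^pN+O(1).$$
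At $t=0$ the spins are independent, and $\Psi(0)/N=\ln[e^{-\Lambda}(1+u/\theta)]=-\Lambda-\ln(1-b)$. At $t=1$ there are exactly $M$ rows with probability $\exp\{-N[(1-\theta)\gamma b^p+c\ln r]+o(N)\}$. Since $Q\le\theta$ and $p\gamma b^p=\Lambda b$, we obtain
$$Z_M\le e^{N\phi+o(N)}.\tag{8}$$

For the lower bound we need a supply of reduced Hamiltonians, which we borrow from typical samples of another size. We use the following result (Cooper, Frieze and Pegden [7], Eqs. (2), (3) and Theorem 1.1). For $\lambda\ge\lambda_s$, an ordinary sample with $\tilde N$ spins and ratio $c(\lambda,1)$ satisfies, w.h.p. and up to errors $o(\tilde N)$,
$$N'=e^{-\lambda}(u-\lambda)\tilde N,\qquad M'=c'N',\qquad D=M'-N'.$$
Decimation does not change $D$. Given its spins and $M'$, the lattice of $H'$ is uniform among those with no 0-spin or 1-spin. Choosing $\tilde N$ suitably, we get integers $N'=\sigma N+o(N)$ and $M'=\sigma c'N+o(N)$ for which such a uniform lattice has $D=dN+o(N)$ w.h.p.

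We now attach the decimated part, in the spirit of the construction of graphs around their core in [14]. Regard a plaquette as an ordered list of $p$ slots. Split the spins into sets $C,P,W$ of sizes $N'$, $\rho bN$ and $(1-b)N$, and put $B=C\cup P$. Split the plaquettes into types $i=0,\dots,p$, with $M_i=\mu_iN$ of type $i$, where
$$\mu_0=\theta\gamma b^p=\sigma c',\qquad \mu_i=\gamma\binom pi b^{p-i}(1-b)^i\quad(i\ge1).$$
These densities sum to $c$, and $\mu_1=\Lambda(1-b)=\rho b$. All sizes are understood up to $o(N)$, with $M_0=M'$ and $M_1=|P|$ exactly. Fill the slots uniformly, subject to three rules.

- Type 0 plaquettes use spins of $C$, each of which appears in them at least twice.
- Each spin of $P$ is the *pivot* of exactly one type 1 plaquette. The other $p-1$ slots are filled from $B$.
- A plaquette of type $i\ge2$ has $i$ slots filled from $W$ and $p-i$ filled from $B$.

Call *passive* the non-pivot slots of types $i\ge1$ that are filled from $B$. Draw an arrow from each pivot to the spins of $P$ in the passive slots of its plaquette. The outcome is *admissible* if no plaquette repeats a spin, the arrows form no directed cycle, and the plaquettes restricted to $W$ form a hyperforest.

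The type 0 degrees are independent Poisson variables conditioned to be at least two, and conditioned further on their sum $pM'$. Take the Poisson parameter $\lambda+o(1)$ that matches the mean. The last conditioning then has probability of order $N^{-1/2}$, so the empirical law and moments of the degrees converge, by Chebyshev's inequality.

The arrows have branching ratio $(p-1)\rho$ in both directions. The hypergraph on $W$ has branching ratio $\sum_ii(i-1)\mu_i/(1-b)=p(p-1)\gamma(1-b)$. Both are below one by (7), so the expected numbers of cycles decay geometrically with the length. The standard Poisson limit for repeated spins and short cycles shows that admissibility has probability bounded away from zero.

An admissible lattice determines all the choices made. Decimation removes the forest on $W$, then the type 1 plaquettes along the arrows, and stops at $C$. Starting from $C$, add repeatedly the last missing spin of a plaquette. This recovers $B$, each pivot entering through its own plaquette.

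The ordinary probability of the set of admissible lattices is therefore $e^{o(N)}$ times
$$\frac{N^{-pM}N!\,M!}{|C|!\,|P|!\,|W|!\prod_iM_i!}\;\frac{(pM')!\,(u-\lambda)^{N'}}{\lambda^{pM'}}\;|P|!\,\big(p|B|^{p-1}\big)^{|P|}\prod_{i\ge2}\Big[\tbinom pi|B|^{p-i}|W|^i\Big]^{M_i}.$$
By Stirling's formula, its exponent per spin is
$$c\ln r-\mu_0\ln\theta-p\mu_0-\mu_1-(\mu_1+1-b)\ln(1-b)+\sigma\ln\frac{u-\lambda}\sigma=\phi-d\ln\theta.\tag{9}$$
Here we used $(u-\lambda)/\sigma=\theta/(1-b)$, $\sigma+\mu_1=b$ and $p\mu_0=\Lambda\theta b$.

Admissible lattices have four further properties w.h.p. The first follows from the choice of $N'$ and $M'$.

**(a)** $D=dN+o(N)$.

The second follows from the subcritical branching ratios. Note that the removal of a type 1 plaquette involves only its ancestors along the arrows, and the trees of $W$ attached to them.

**(b)** The sum of the squared degrees is $O(N)$. There are numbers $\epsilon_R\to0$ such that, for each fixed $R$ and with at most $\epsilon_RN$ exceptions: plaquettes of type $i\ge1$ are removed within $R$ parallel rounds of decimation; spins of $W$ lie in trees of at most $R$ spins; and pivots have at most $R$ descendants.

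The third concerns local counts. Let $N_\ell$ be the number of $\ell$-spins. A *$j$-star* consists of a central plaquette and $j$ pairwise disjoint plaquettes, each meeting the center in exactly one spin, called a joint. All joints are required to be 2-spins. Let $T_j$ be the number of $j$-stars, and set
$$\kappa=p\gamma(1-b^{p-1}),\qquad n_0=(1-b)e^{-\kappa},\qquad k_j=p+j(p-2).$$

**(c)** $N_0/N\to n_0$, $\;N_1/N\to p\gamma n_0$ and, for $j=1,2,3$,
$$T_j/N\to\binom pj\gamma\,(p\gamma n_0)^j\big[1-(1-\theta)b^{k_j}\big].\tag{10}$$

To see this, observe that the degree of a spin of $W$ is asymptotically Poisson with mean $\kappa$. So is the number of passive slots held by a spin of $B$. The first two limits follow, since $\kappa+\Lambda=p\gamma$.

A type 0 slot or a passive slot holds a 2-spin with limiting probability $\rho e^{-\kappa}$. For a pivot slot or a $W$ slot, this probability is $\kappa e^{-\kappa}$. The slots of a plaquette are asymptotically independent given their kinds, and short cycles are negligible. Summing over types, the law of large numbers for local counts gives
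$$T_j/N\to\binom pj\gamma e^{-j\kappa}\big[(b\rho+(1-b)\kappa)^j-(1-\theta)b^p\rho^j\big].$$
This is (10), because $\rho=p\gamma(1-b)b^{p-2}$ and $b\rho+(1-b)\kappa=p\gamma(1-b)$.

The fourth property is the stability of $H'$.

**(d)** For each small $\epsilon>0$ there is $\delta>0$ such that deleting any $\delta N$ plaquettes of $H'$ triggers fewer than $\epsilon N$ decimation steps.

Condition on the type 0 degrees, fix the deleted set, and reveal the slots only as they are removed. The deletion creates at most $p\delta N$ 1-spins. Each step consumes a 1-spin and reveals $p-1$ further occurrences of spins, each uniform among those not yet revealed. Such an occurrence creates a 1-spin only if it belongs to a current 2-spin.

Initially this has probability $\rho+o(1)$, and $\rho<1/p$. It therefore stays below $1/p$ for $\epsilon N$ steps, if $\epsilon$ is small and $\delta\le\epsilon/(2p^2)$. Completing these steps requires $(\epsilon-p\delta)N$ successes in $(p-1)\epsilon N$ trials. By Hoeffding's inequality this has probability at most $e^{-\epsilon N/(2p^3)}$. For small $\delta$, the bound survives a union over the $e^{O(\delta\ln(1/\delta))N}$ deleted sets. This proves (d).

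Let $\mathcal G$ be the set of admissible lattices satisfying (a)–(d). The tolerances are taken to vanish so slowly that $\mathcal G$ retains a fraction $1-o(1)$ of the admissible lattices. Along our path either $d=0$ or $\theta=Q$, so $Q^d=\theta^d$. From (9) and (a),
$$\mathbf E[Q^D;\mathcal G]=e^{N\phi+o(N)}.$$
Together with (8), this proves (i). It also shows that $\mathbf P_n(\mathcal G)=e^{-o(N)}$.

To pass from $\mathcal G$ to typical samples of $\mathbf P_n$, we use two theorems on matroids. For $0<Q\le1$, the law on the $M$-element subsets of any matroid with weights $Q^{-\mathrm{rank}}$ is strongly log-concave [15]. Under such a law, a function $f$ that changes by at most one when one element is exchanged satisfies ([16], Corollary 2)
$$\Pr\big(|f-\langle f\rangle|\ge t\big)\le2e^{-t^2/(2M)}.\tag{11}$$
Apply this to the binary matroid containing many parallel copies of every possible plaquette, and let the number of copies tend to infinity. Then (11) holds under $\mathbf P_n$, for functions that ignore the order of the plaquettes.

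Take for $f$ the least number $\Delta$ of plaquettes that must be replaced to reach, up to order, a lattice of $\mathcal G$. Since $\mathbf P_n(\Delta=0)\ge e^{-o(N)}$, inequality (11) forces $\langle\Delta\rangle_M=o(N)$. Thus w.h.p. $A$ differs from some $A^\circ\in\mathcal G$ in $o(N)$ plaquettes. One replacement changes $D$, $N_0$, $N_1$ and $T_j$ by a bounded amount. So (a) and (c) hold under $\mathbf P_n$, in probability and in mean.

Call a spin *touched* if it lies in a replaced or a replacing plaquette. By (b) and the Cauchy–Schwarz inequality, any set of $o(N)$ spins has only $o(N)$ spins and plaquettes within a fixed distance in $A^\circ$. Hence, by (b), all but $o(N)$ of the plaquettes decimated in $A^\circ$ are also decimated in $A$. By (d), all but $o(N)$ of the plaquettes that survive in $A^\circ$ also survive in $A$. The two reduced Hamiltonians therefore differ by $o(N)$ plaquettes and spins, which proves (ii).

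The limits $c'$ and $\sigma$ in (ii) determine $(\lambda,\theta)$. So $c(\lambda,\theta)$ takes no value twice along the path. It is continuous and unbounded, hence increasing, as announced.

We now come to the overlaps. The argument is of the stochastic stability kind [11], and uses the fact that everything above holds for every sequence with $M/N\to c$. Removing the plaquette of a 1-spin leaves $D$ unchanged and creates a 0-spin. This gives the exact identity
$$Z_M\langle N_1\rangle_M=\frac{pM}N\,Z_{M-1}\langle N_0\rangle_{M-1}.$$
By (c), it follows that
$$Z_M/Z_{M-1}\to c/\gamma=r.\tag{12}$$

Next remove a whole $j$-star. Let $\pi_k$ be the probability that a sum of $k$ independent uniform unit vectors lies in the row space. There are $M\binom{M-1}j$ choices for the labels of the star. These plaquettes have the right shape with probability $j!\binom pj(p/N)^j(1+o(1))$. Their spins are then independent and uniform, up to an error $O(1/N)$ in total variation.

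The joints must be 0-spins of the remaining lattice. In that case a vanishing sum of rows contains all the rows of the star or none. So the star raises $D$ by one if the sum of its $k_j$ other spins lies in the remaining row space, and leaves $D$ unchanged otherwise. Hence
$$\frac{\langle T_j\rangle_M}N=\binom pj c\,(pc)^j\,\frac{Z_{M-j-1}}{Z_M}\Big\langle\Big(\frac{N_0}N\Big)^j\big[1-(1-Q)\pi_{k_j}\big]\Big\rangle_{M-j-1}+o(1).$$
Comparison with (10) and (12) yields
$$\langle\pi_{k_j}\rangle_M\to\frac{1-\theta}{1-Q}\,b^{k_j},\qquad j=1,2,3.\tag{13}$$

Two GS differing by $x\in\ker A$ have overlap $q(x)=N^{-1}\sum_i(-1)^{x_i}$. Write a bar for the average over $\ker A$, so that $\pi_k=\overline{q^k}$. The three exponents $k_j$ are in arithmetic progression, and (13) gives
$$\Big\langle\,\overline{q^{2p-2}\,(q^{p-2}-b^{p-2})^2}\,\Big\rangle_M\to0 .$$
Put $\beta=b^p$. The polynomial $q^p(q^p-\beta)$ vanishes at every real zero of this nonnegative integrand. Its mean square therefore tends to zero as well.

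Let $X$ be the quotient of $\mathbb F_2^N$ by the row space, which is the dual of $\ker A$. Let $\nu$ be the law of the image in $X$ of a sum of $p$ independent uniform unit vectors. Its Fourier transform is $q^p$. By Parseval's identity, $\|\nu*\nu-\beta\nu\|_2\to0$ in probability, where the norm uses counting measure.

The following approximate form of the classical description of idempotent measures extracts the pure states. We write $\omega_L$ for the uniform law on a subspace $L$.

**Lemma.** Let $\nu_N$ be probability measures on finite $\mathbb F_2$-spaces $X_N$, and fix $\beta>0$. If $\|\nu_N*\nu_N-\beta\nu_N\|_2\to0$, then $\min_L\|\nu_N-\beta\omega_L\|_2\to0$.

*Proof.* It is enough to prove this along a subsequence of any given subsequence. List the atoms $g_1,g_2,\dots$ by decreasing mass, padding with atoms of mass zero. Extract a subsequence along which every mass converges, and every finite linear relation among the $g_i$ eventually always holds or always fails. The limiting masses and relations define a measure $\nu_\infty$ on a countable $\mathbb F_2$-space.

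The atoms beyond the first $\ell$ have $\ell^2$ norm at most $\ell^{-1/2}$, and $\|f*g\|_2\le\|f\|_1\|g\|_2$. Hence $\nu_\infty*\nu_\infty=\beta\nu_\infty$. If $\nu_\infty=0$, then $\|\nu_N\|_2\to0$ and $|X_N|\to\infty$, so $L=X_N$ works.

Otherwise $\nu_\infty/\beta$ is a probability measure equal to its own convolution square. The finite set on which it is maximal is then invariant under translation by its support. That set is therefore the subspace $L$ generated by the support, and $\nu_\infty=\beta\omega_L$. For large $N$ the same relations define a copy of $L$ in $X_N$. The tail bound shows that this copy works. ∎

Choose a minimizing subspace $L\subset X$ and put $K=\dim L$. Its annihilator $L^\perp\subset\ker A$ has index $2^K$, and we take as classes the cosets of $L^\perp$ in the set of GS. The Fourier transform of $\omega_L$ is the indicator of $L^\perp$. The Lemma and Parseval's identity thus give the overlap statement in (iii).

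To find the law of $K$, add $j$ independent plaquettes. The increase $\delta D$ is the dimension of the space of linear relations among their images in $X$. By (12), the average of $Q^{\delta D}$ tends to $r^j=(1-\beta+\beta\theta)^j$.

Suppose first that $K$ stays bounded. Up to an error $o(1)$, each image is uniform in $L$ with probability $\beta$. Otherwise it lies outside $L$, where all atoms are $o(1)$. An image outside $L$ is w.h.p. outside the span of $L$ and of the other images. So the conditional mean of $Q^{\delta D}$ given $A$ is
$$\sum_{i=0}^j\binom ji\beta^i(1-\beta)^{j-i}\,h_i(2^{-K})+o(1).\tag{14}$$
Here $h_i(2^{-k})$ is the mean of $Q^{\dim\mathcal R}$, where $\mathcal R$ is the space of relations among $i$ uniform vectors of $\mathbb F_2^k$. Formula (14) also holds when $K\to\infty$, since then all atoms vanish and $h_i\to1$. Induction on $j$ now gives $\langle h_i(2^{-K})\rangle_M\to\theta^i$ for every $i$.

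Let $\binom is_2$ be the number of $s$-dimensional subspaces of $\mathbb F_2^i$. Counting linear maps according to their kernels gives the polynomial identity
$$z^i=\sum_s\binom is_2\prod_{t=0}^{s-1}(z-2^t).\tag{15}$$
Apply it to $Q^{\dim\mathcal R}$. A given $s$-dimensional subspace lies in $\mathcal R$ with probability $2^{-ks}$, so
$$h_i(y)=\sum_s\binom is_2\,y^s\prod_{t=0}^{s-1}(Q-2^t).$$
Comparing with (15) at $z=\theta$, and solving the triangular system, we get
$$\langle2^{-sK}\rangle_M\to\prod_{t=0}^{s-1}\frac{2^t-\theta}{2^t-Q}.\tag{16}$$
This is the left expression in (6). The basic binomial theorem, in base $1/2$, states that for $0\le z<1$
$$\sum_{k\ge0}z^k\prod_{t=0}^{k-1}\frac{1-a2^{-t}}{1-2^{-t-1}}=\prod_{t\ge0}\frac{1-az2^{-t}}{1-z2^{-t}}.$$
Take $a=Q/\theta\le1$ and $z=\theta2^{-s}$. It follows that (5) is a probability law with the moments (16). A law on $[0,1]$ is determined by its moments, so $K$ converges in law to (5).

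It remains to relate the classes to the seeds. Let $L'\subset X$ be spanned by the images of the spins of the reduced Hamiltonian of $A$. If $L\subset L'$, then GS with the same seed differ by an element of $L^\perp$, as required. Since $K$ is tight, we may assume that it is bounded. Each $g\in L$ then has $\nu(g)$ bounded away from zero.

All but $o(N)$ spins of $B$ have their image in $L'$. For $C$, this was shown in the proof of (ii). A pivot is expressed in terms of spins of $C$ by following the arrows. By (b), for all but $o(N)$ pivots this expression uses no replaced plaquette, and no spin of $C$ lost in passing from $A^\circ$ to $A$.

Now call a spin $i\in W$ *loose* if its tree has at most $R$ spins, none of them touched. All but $\epsilon_RN+o(N)$ spins of $W$ are loose. The tree of a loose spin $i$ supports a vector of $\ker A$ with $x_i=1$. To build it, flip $i$ and then, moving away from $i$, flip one more $W$-spin in each plaquette met.

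Take two independent $p$-tuples of spins, the first of which contains a loose spin $i$. The above vector distinguishes their images in $X$, unless another of the $2p$ spins falls in the tree of $i$. This has probability $O(R/N)$. So the tuples containing a loose spin contribute only $O(\sqrt{R/N})$ to any $\nu(g)$.

Taking $R$ large, we conclude that each $g\in L$ is the image of a tuple whose spins all have images in $L'$. Thus $L\subset L'$ w.h.p., and the Theorem is proved.

The proof describes the rare samples as well as their states. Up to $o(N)$ plaquettes, they are given by the explicit construction above. Throughout $c_s<c\le c^*$, the reduced Hamiltonian in that construction is the one of a typical sample at threshold, and only its size and the decimated part vary with $c$.

Several questions remain open. We have shown that a pure state is a union of the clusters grown from seeds, but we have not determined how many seeds it contains. Weights with $n>1$ favor large $D$, and neither (8) nor (11) applies to them. Finally, it would be interesting to know how the first law in (6) crosses over to Parisi's when a weak perturbation lifts the degeneracy of the states.

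**References**

[1] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[2] For regular NAE-SAT see D. Nam, A. Sly and Y. Sohn, Proc. FOCS (2021).

[3] S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003).

[4] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003).

[5] O. Dubois and J. Mandler, Proc. FOCS (2002); B. Pittel and G. B. Sorkin, Combin. Probab. Comput. **25**, 236 (2016).

[6] D. Achlioptas and M. Molloy, arXiv:1107.5550; M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, arXiv:1107.5377.

[7] C. Cooper, A. Frieze and W. Pegden, *On the rank of a random binary matrix*, arXiv:1806.04988; see also P. Ayre, A. Coja-Oghlan, P. Gao and N. Müller, Combinatorica **40**, 179 (2020).

[8] R. W. R. Darling, M. D. Penrose, A. R. Wade and S. L. Zabell, Electron. J. Probab. **19**, no. 83 (2014).

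[9] R. Monasson, *Introduction to phase transitions in random optimization problems*, arXiv:0704.2536.

[10] F. Altarelli, R. Monasson and F. Zamponi, arXiv:cs/0609101.

[11] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998); M. Aizenman and P. Contucci, J. Stat. Phys. **92**, 765 (1998).

[12] B. Derrida and P. Mottishaw, J. Phys. A **55**, 265002 (2022).

[13] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[14] A. Coja-Oghlan, O. Cooley, M. Kang and K. Skubch, J. Combin. Theory B **137**, 178 (2019).

[15] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials II*, arXiv:1811.01816; P. Brändén and J. Huh, Ann. of Math. **192**, 821 (2020).

[16] M. Cryan, H. Guo and G. Mousa, *Modified log-Sobolev inequalities for strongly log-concave distributions*, arXiv:1903.06081.
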